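\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\vol}{vol}

\title{Intrinsic scalar-curvature estimation from corrupted distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
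We estimate the scalar curvature of a closed Riemannian manifold from the distance matrix of $N$ random points when many entries, at unknown positions, are arbitrarily wrong. If a fraction $\gamma$ of the entries in each row have error at most $\delta$, then at all but $o(N)$ points we recover the curvature up to a list of $\lfloor 1/\gamma\rfloor$ candidates. For $\gamma>1/2$ this is a single estimate, and for $\gamma>3/4$ we recover the curvature at every point. The error is at most $\delta^{1-\eps}+N^{-1/\eps}$ for any fixed $\eps\in(0,1)$. The estimators run in polynomial time and need neither knowledge nor continuity of the sampling density. We prove that the list size, both thresholds, and the limiting exponent of $\delta$ are optimal.
\end{abstract}

\maketitle

\section{Introduction}

The geodesic distances on a Riemannian manifold $M$ determine its geometry, including its \emph{scalar curvature} $S\colon M\to\bR$. They do so in a delicate way: inside a ball of radius $r$, curvature changes distances by only $O(r^3)$. One might therefore expect that curvature can be read from a table of measured distances only when the whole table is reliable.

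Hickok and Blumberg~\cite{HB} constructed an estimator of $S$ from such a table. They proved that it is stable and consistent when the \emph{largest} error in the table tends to zero and the sampling density is estimated accurately enough. In this paper, we remove both hypotheses and determine how much of the table has to be right.

Throughout, $M$ is a closed, connected, smooth Riemannian manifold of dimension $n\ge2$ with geodesic distance $d$. The points $x_1,\dots,x_N$ are drawn independently from a probability density $\rho$ on $M$. We are given $n$, a real $N\times N$ matrix $D$, and a tolerance $\delta=\delta_N\ge0$ that tends to $0$ as $N\to\infty$. We call the entry $D_{ia}$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
|D_{ia}-d(x_i,x_a)|\le\delta\,.
\end{equation}
We are not told which entries are accurate. The matrix need not be a metric or even symmetric, and it may be chosen by an adversary who sees the sample. ``With high probability'' means with probability tending to $1$ as $N\to\infty$.

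Our estimator starts from the fact that the distances from a moving point $x$ to $n(n+1)/2$ generic landmarks are not independent. The first $n$ of them are local coordinates $\xi$, the others are a function $F(\xi)$, and
\begin{equation}\label{eq:key}
S(x)=\sigma\big(F'(\xi),F''(\xi),F'''(\xi)\big)
\end{equation}
for a universal rational function $\sigma$. For each tuple of columns of $D$, we fit $F$ by polynomial patches and use \eqref{eq:key} to cast a vote for $S(x_i)$. Most votes may be wrong. However, in a typical row, almost every tuple of accurate columns votes correctly, and this product structure is enough to decode the answer.

Our first main theorem is a stability result that requires only a positive fraction of accurate entries. It holds for every density $\rho$.

\begin{theoremA}[Theorem~\ref{thm:stability}]
Fix $\gamma\in(0,1]$ and $\eps\in(0,1)$. There is a polynomial-time algorithm that assigns to each row of $D$ a list of at most $\lfloor1/\gamma\rfloor$ numbers, with the following property. With high probability, for all but $o(N)$ of the rows $i$ that have at least $\gamma N$ accurate entries, the list contains a number within $\delta^{1-\eps}+N^{-1/\eps}$ of $S(x_i)$.
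\end{theoremA}

\begin{remark}
When $\gamma>1/2$, the list is a single estimate. Nothing is assumed about the rows that have fewer than $\gamma N$ accurate entries.
\end{remark}

Our second main theorem gives convergence at every sample point.

\begin{theoremB}[Theorem~\ref{thm:convergence}]
Fix $\alpha\in[0,1/4)$ and $\eps\in(0,1)$. Suppose that $\rho$ is bounded above and below by positive constants and that each row of $D$ has at most $\alpha N$ inaccurate entries. Then a polynomial-time estimator satisfies, with high probability,
\[
\max_i|\hat S_i-S(x_i)|\le\delta^{1-\eps}+N^{-1/\eps}\,.
\]
\end{theoremB}

Both theorems are sharp (see Section~\ref{sec:sharp}). No shorter list is possible in Theorem~A; in particular, a single estimate is impossible at $\gamma=1/2$. Theorem~B is false for every $\alpha>1/4$. An error of $o(\delta)$ is impossible even when all entries are accurate. For $1/4<\alpha<1/2$, the distances themselves cannot be recovered (Remark~\ref{rmk:distances}), and yet Theorem~A recovers the curvature at almost all points.

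The setting of \cite[Theorems A and B]{HB} corresponds to $\alpha=0$. Applying Theorem~B to $D$ and to the exact distance matrix gives both of their conclusions for our estimator, with a rate and for a much larger class of densities. Indeed, condition (1) of \cite[Theorems 4.1 and 5.3]{HB} requires the modulus of continuity of $\rho$ to be $o(r^{n+2})$ along a sequence $r\to0$. This modulus is subadditive, so the condition holds only for constant $\rho$. A different estimator is needed for $\alpha>0$, because changing $o(N)$ entries per row can empty all of the balls whose volumes are measured in~\cite{HB}.

The main limitation of our results is that they are theoretical. The running time is a polynomial of high degree, and the point at which the bounds take effect depends on $M$ and $\rho$. We report no numerical experiments.

\subsection*{Applications}

Theorem~A gives stability with respect to the average error. Suppose that
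\[
\frac1{N^2}\sum_{i,a}\min\{|D_{ia}-d(x_i,x_a)|,1\}\le w_N\,,\qquad 0<w_N\to0\,.
\]
Take $\delta=w_N^{1-\eps}$ and $\gamma=3/4$. By Markov's inequality, all but $4w_N^{\eps}N$ rows have at least $\gamma N$ accurate entries. We therefore obtain the curvature at all but $o(N)$ points with error at most $w_N^{1-2\eps}+N^{-1/\eps}$. Theorem~A also allows a fixed fraction, less than $1/2$, of the data points to be replaced by unrelated objects, since this only overwrites their rows and columns. We treat missing entries in Remark~\ref{rmk:missing}.

\subsection*{Related Work}

The closest work is~\cite{HB}. Another intrinsic approach uses the Ollivier--Ricci curvature of a geometric graph. Garc\'ia Trillos and Weber~\cite{GW} proved rates of convergence to Ricci curvature, and Hickok and Blumberg~\cite{HB2} derived a consistent scalar-curvature estimator for uniform samples. These methods depend on accurate short distances. For points in Euclidean space, one can instead estimate the second fundamental form~\cite{AL,CLY,SWH}. Aamari and Levrard~\cite{AL} did so with local polynomials, which are also the source of our fast rate in $N$.

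Several papers recover geodesic distances from observations with independent random noise~\cite{FILN,FMR,HJM}. Our neighbor test \eqref{eq:neighbors} is a median version of the row comparisons in~\cite{FILN,FMR}. Fefferman et al.~\cite{FILLN} reconstructed a manifold up to a small bi-Lipschitz error from distances to an open subset, all of which are assumed to be accurate. Gross errors have been studied for Euclidean distance matrices~\cite{DW,KTC}, where the squared distances form a low-rank matrix. We know of no earlier curvature estimator on an unknown manifold that provably tolerates a constant fraction of adversarial distances.

Some of our ingredients are known. Using distances as coordinates and reading the metric from their unit gradients is a standard technique in inverse problems~\cite{KKL}. Fitting a model to a large consensus set goes back to Fischler and Bolles~\cite{FB}, and Arora and Khot~\cite{AK} studied polynomial fitting with outliers. Estimation with a list of answers was developed in~\cite{CSV}, and the role of anti-concentration in list-decodable regression was identified in~\cite{KKK,RY}. In our problem, the coordinates are themselves unknown and corrupted, and there is no fixed parametric model.

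\subsection*{Organization}
Section~\ref{sec:background} collects standard facts, and Section~\ref{sec:method} defines the estimators. Theorems~A and~B are proved in Sections~\ref{sec:stability} and~\ref{sec:convergence}. Section~\ref{sec:sharp} contains the lower bounds. The technical proofs are in the Appendix.

\section{Background}\label{sec:background}

Let $\mu$ be the measure with density $\rho$, and let $B^M(x,r)$ be the closed geodesic ball. On $\bR^k$, we use the maximum norm $|\cdot|$, and $Q(\xi,r)$ is the closed cube of radius $r$ about $\xi$. We write $[N]:=\{1,\dots,N\}$ and
\[
G_i:=\{a\in[N]\mid D_{ia}\text{ is accurate}\}\,.
\]

We use the following facts from Riemannian geometry (see, e.g., \cite{petersen}). The cut locus $\Cut(x)$ has volume zero. The set
\[
\mathcal U:=\{(x,z)\in M\times M\mid z\notin\{x\}\cup\Cut(x)\}
\]
is open and symmetric, and $d$ is smooth on it. For $(x,z)\in\mathcal U$, the gradient $\theta=\nabla_xd(x,z)$ is a unit vector and $z=\exp_x(-d(x,z)\theta)$. By polar coordinates, if $x$ is fixed and $z$ has law $\mu$, then $\theta$ has an absolutely continuous law on the unit sphere of $T_xM$. Balls of small radius $r$ have volume comparable to $r^n$. Hence $M$ is covered by $O(r^{-n})$ such balls, and for fixed $\Lambda$, a ball of radius $\Lambda r$ is covered by $O(1)$ of them.

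We also need two facts about a polynomial $f\ne0$ of degree at most $p$ on a cube $Q\subset\bR^n$ of radius $r$. Let $A:=\max_Q|f|$. By rescaling and the equivalence of norms, each partial derivative of order $s$ satisfies
\begin{equation}\label{eq:markov}
\max_Q|\partial^sf|\le C(n,p)\,Ar^{-s}\,.
\end{equation}
The Remez inequality of Brudnyi and Ganzburg~\cite{BG} states that $A\le(4n\vol Q/\vol E)^p\sup_E|f|$ for every $E\subseteq Q$ of positive measure. Therefore,
\begin{equation}\label{eq:remez}
\vol\{\xi\in Q\mid |f(\xi)|\le\lambda A\}\le4n\lambda^{1/p}\vol Q\qquad\text{for all }\lambda>0\,.
\end{equation}
Both bounds extend to vector-valued $f$; for \eqref{eq:remez}, use a component that attains $A$.

\section{Estimating scalar curvature via distance coordinates}\label{sec:method}

\subsection{Curvature from distances to landmarks}

Let $m:=n(n+1)/2$. For $z=(z_1,\dots,z_m)\in M^m$, define
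\[
\Phi_z(x):=\big(d(x,z_1),\dots,d(x,z_m)\big)\,,
\]
and let $\phi_z(x)\in\bR^n$ consist of the first $n$ components. Both maps are $1$-Lipschitz.

\begin{definition}
The pair $(x,z)$ is \emph{regular} if $(x,z_l)\in\mathcal U$ for all $l$ and the vectors $\theta_l:=\nabla_xd(x,z_l)$ satisfy two conditions: $\theta_1,\dots,\theta_n$ form a basis of $T_xM$, and $\theta_1\otimes\theta_1,\dots,\theta_m\otimes\theta_m$ form a basis of $\mathrm{Sym}^2\,T_xM$. The regular pairs form an open set $\cR\subset M\times M^m$.
\end{definition}

If $(x,z)$ is regular, then $\phi_z$ is a chart near $x$. There we can write $\Phi_z=(\phi_z,F\circ\phi_z)$, where $F$ is smooth with values in $\bR^{m-n}$. Let $\jet F(\xi)$ be the vector of all partial derivatives of $F$ of orders $1$, $2$, and $3$ at $\xi$.

\begin{lemma}\label{lem:formula}
There are an open set $\cO$ and a smooth rational function $\sigma\colon\cO\to\bR$, depending only on $n$, such that every regular pair satisfies $\jet F(\phi_z(x))\in\cO$ and
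\[
S(x)=\sigma\big(\jet F(\phi_z(x))\big)\,.
\]
\end{lemma}

\begin{proof}
Let $H(\xi)$ be the inverse of the matrix of the metric in the chart $\phi_z$. Each component of $\Phi_z$ has a unit gradient, so
\begin{equation}\label{eq:eikonal}
H_{ll}=1\quad(1\le l\le n)\,,\qquad(\nabla F_l)^{\top}H\,\nabla F_l=1\quad(1\le l\le m-n)\,,
\end{equation}
where $\nabla F_l$ is the vector of partial derivatives of $F_l$. These are $m$ linear equations for the $m$ entries of a symmetric matrix. They are nonsingular because the tensors $\theta_l\otimes\theta_l$ form a basis. Let $\cO$ be the set of jets for which \eqref{eq:eikonal} is nonsingular and has a positive-definite solution. On $\cO$, Cramer's rule expresses $H$ as a smooth rational function of the first derivatives of $F$. By the chain rule, the first two derivatives of $H$ are smooth rational functions of $\jet F$. Substituting them into the coordinate formula for scalar curvature defines $\sigma$.
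\end{proof}

For example, on a surface there are three landmarks, and \eqref{eq:eikonal} gives
\[
H_{11}=H_{22}=1\,,\qquad H_{12}=\frac{1-(\partial_1F)^2-(\partial_2F)^2}{2\,\partial_1F\,\partial_2F}\,.
\]

\subsection{Hyperparameter choices}\label{sec:hyper}

Given $\eps\in(0,1)$, fix an integer $p>6+3n/\eps$. We define a bandwidth, a consensus threshold, and an accuracy by
\[
h:=\max\{\delta^{1/p},N^{-1/(3n)}\}\,,\qquad q:=Nh^{n+1/(2p)}\,,\qquad\omega:=h^{p-6}\,.
\]
Then $h\to0$, $\delta\le h^p$, and $Nh^{2n}\ge N^{1/3}$. Because $6/p<\eps$ and $(p-6)/(3n)>1/\eps$,
\begin{equation}\label{eq:rate}
5\omega\le\delta^{1-\eps}+N^{-1/\eps}\qquad\text{for sufficiently large }N\,.
\end{equation}

\subsection{Fitting polynomial patches}

Fix a set of rows $J\subseteq[N]$ and a tuple of columns $Z=(a_1,\dots,a_m)\in[N]^m$. Write $x_Z:=(x_{a_1},\dots,x_{a_m})$ and
\[
(\xi_j,\eta_j):=(D_{ja_1},\dots,D_{ja_m})\in\bR^n\times\bR^{m-n}\qquad(j\in[N])\,.
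\]
We omit the dependence of $\xi_j$ and $\eta_j$ on $Z$. A \emph{patch} is a pair $(k,P)$, where $k\in J$ and $P\colon\bR^n\to\bR^{m-n}$ is a polynomial of degree less than $p$. The patch \emph{captures} a row $j\in J$ if
\[
|\xi_j-\xi_k|\le3h\qquad\text{and}\qquad|\eta_j-P(\xi_j)|\le h^{p-1}\,.
\]
Initially, all rows of $J$ are unassigned. While some patch $(k,P)$ captures at least $q$ unassigned rows, we select such a patch, assign those rows to it, and set $P_j^{J,Z}:=P$ for each of them. At most $|J|/q$ patches are selected.

An adversary can create false patches, and a false patch can capture accurate rows. The next proposition shows that it captures few of them.

\begin{definition}\label{def:well}
Let $\Lambda\ge1$. A row $j\in J$ is \emph{$\Lambda$-well fitted} if $P=P_j^{J,Z}$ is defined and
\[
\jet P(\xi)\in\cO\,,\qquad|\sigma(\jet P(\xi))-S(u)|\le\omega
\]
whenever $u\in B^M(x_j,\Lambda h)$ and $|\xi-\phi_{x_Z}(u)|\le\delta$.
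\end{definition}

\begin{proposition}\label{prop:fit}
Let $\cK\subset\cR$ be compact, and let $\Lambda,B\ge1$. There are constants $C,h_0>0$, depending only on $M,\cK,\Lambda,B,p$, with the following property. Suppose that $h\le h_0$ and that $I\subseteq J$ satisfies:
\begin{enumerate}
\item $Z\in G_j^m$ and $(x_j,x_Z)\in\cK$ for all $j\in I$;
\item the points $x_j$, $j\in I$, are covered by at most $B|J|/(Nh^n)$ balls of radius $h$; and
\item every ball of radius $h^2$ contains $x_j$ for at most $BNh^{2n}$ indices $j\in I$.
\end{enumerate}
Then all but at most $Ch^{1/(2p)}|J|$ rows of $I$ are $\Lambda$-well fitted.
\end{proposition}

This statement is deterministic. We prove it in the Appendix.

\subsection{Decoding the votes}

Fix $\gamma\in(0,1]$, and let $\ell:=\lfloor1/\gamma\rfloor$. Choose $\gamma'$ with $1/(\ell+1)<\gamma'<\gamma$, and then choose an integer $L$ so large that
\begin{equation}\label{eq:L}
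\gamma'L\ge m\,,\qquad(\ell+1)\gamma'L-\binom{\ell+1}2m>L\,,\qquad e^{-2(\gamma-\gamma')^2L}\le\frac1{3(\ell+1)}\,.
\end{equation}
Set $\kappa=\kappa(\gamma,n):=1/\big(3(\ell+1)L^m\big)$.

Let $\Omega$ be a finite set, and let $V$ be a real function that is defined on a subset of $\Omega^m$. We call its values \emph{votes}. A sequence $W\in\Omega^L$ \emph{supports} a number $v$ if there is a set $Y\subseteq[L]$ with $|Y|\ge\gamma'L$ such that $V(W_{s_1},\dots,W_{s_m})$ is defined and within $2\omega$ of $v$ for all $s_1<\dots<s_m$ in $Y$. A vote is \emph{popular} if it is supported by more than a fraction $\ell/(\ell+1)$ of all sequences $W$. We define $\mathrm{Dec}_\gamma(V)$ to be a maximal set of popular votes that differ pairwise by more than $4\omega$.

\begin{lemma}\label{lem:decode}
The set $\mathrm{Dec}_\gamma(V)$ has at most $\ell$ elements. Let $v_*\in\bR$, and let $G\subseteq\Omega$ satisfy $|G|\ge\gamma|\Omega|$. Suppose that $V(Z)$ is defined and within $\omega$ of $v_*$ for all $Z\in G^m$, with at most $\kappa|\Omega|^m$ exceptions. Then $\mathrm{Dec}_\gamma(V)$ contains a number within $5\omega$ of $v_*$.
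\end{lemma}

\begin{proof}
Suppose that $\mathrm{Dec}_\gamma(V)$ has $\ell+1$ distinct elements. By the union bound, a single $W$ supports all of them, with position sets $Y_0,\dots,Y_\ell$. No vote is within $2\omega$ of two of these elements, so any two of the position sets share fewer than $m$ positions. By inclusion--exclusion and \eqref{eq:L}, their union has more than $L$ elements, which is a contradiction.

For the second claim, choose $W$ uniformly at random, and let $Y:=\{s\mid W_s\in G\}$. By Hoeffding's inequality and \eqref{eq:L}, we have $|Y|<\gamma'L$ with probability at most $1/(3(\ell+1))$. The probability that some subsequence of length $m$ is an exceptional tuple is at most $L^m\kappa=1/(3(\ell+1))$. Therefore, more than a fraction $\ell/(\ell+1)$ of the sequences avoid both events. For these sequences, all votes from positions in $Y$ are defined and within $\omega$ of $v_*$. In particular, there is a vote $v$ with $|v-v_*|\le\omega$. Each of these sequences supports $v$, so $v$ is popular. By maximality, $v$ is within $4\omega$ of an element of $\mathrm{Dec}_\gamma(V)$.
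\end{proof}

\subsection{The scalar-curvature estimates}

In the following definitions, a vote is undefined if its polynomial is undefined or if its jet is outside $\cO$.

\begin{definition}\label{def:list}
For $\gamma\in(0,1]$, the \emph{list estimate} at row $i$ is $\cL_i:=\mathrm{Dec}_\gamma(V_i)$, where
\[
V_i(Z):=\sigma\big(\jet P_i^{[N],Z}(\xi_i)\big)\qquad(Z\in[N]^m)\,.
\]
\end{definition}

For an estimate that is valid at every point, we let the neighbors of a row vote on its behalf.

\begin{definition}\label{def:uniform}
Let $\alpha\in[0,1/4)$. Define
\begin{equation}\label{eq:neighbors}
J_i:=\big\{j\in[N]\;\big|\;|D_{ia}-D_{ja}|\le2h\text{ for more than $N/2$ columns }a\big\}\,.
\end{equation}
For $j\in J_i$, let
\[
V_{ij}(Z):=\sigma\big(\jet P_j^{J_i,Z}(\xi_i)\big)\qquad(Z\in[N]^m)\,.
\]
Because $1-2\alpha>1/2$, the set $\mathrm{Dec}_{1-2\alpha}(V_{ij})$ contains at most one number. The \emph{uniform estimate} $\hat S_i$ is a median of the numbers that are obtained as $j$ ranges over $J_i$, counted with multiplicity. It is $0$ if there are none.
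\end{definition}

\subsection{Computational complexity}

We regard $n$, $\gamma$, $\alpha$, and $\eps$ as fixed, and we count arithmetic operations and comparisons on real numbers. For a given center $k$, the set of rows that a patch captures is determined by $O(N)$ linear inequalities in the coefficients of $P$. The number of coefficients is fixed, so the faces of this hyperplane arrangement can be enumerated in polynomial time~\cite{EOS}. Each fit selects at most $N$ patches, and there are at most $N^{m+1}$ fits. Each decoding tests at most $N^m$ votes against $N^L$ sequences. Both estimates are therefore computable in time polynomial in $N$.

\section{Stability}\label{sec:stability}

We now show that an accurate fraction $\gamma$ of a row almost always suffices for the list estimate.

\begin{theorem}[Stability]\label{thm:stability}
Let $\rho$ be any probability density on $M$. Fix $\gamma\in(0,1]$, $\eps\in(0,1)$, and $\beta>0$. Each list $\cL_i$ has at most $\lfloor1/\gamma\rfloor$ elements. With high probability, the following holds simultaneously for all matrices $D$: there are at most $\beta N$ rows $i$ such that $|G_i|\ge\gamma N$ and $\cL_i$ contains no number within $\delta^{1-\eps}+N^{-1/\eps}$ of $S(x_i)$.
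\end{theorem}

\begin{proof}
The bound on the list size is part of Lemma~\ref{lem:decode}. Let $\tau:=\beta\kappa/3$. We take $\cK$, $b$, and $B$ from Lemma~\ref{lem:sample}, and we assume that the event of that lemma occurs. This event depends only on the sample.

Call a pair $(i,Z)$ \emph{bad} if $Z\in G_i^m$ and $V_i(Z)$ is either undefined or more than $\omega$ from $S(x_i)$. For each $Z$, let
\[
I_Z:=\{i\in[N]\mid Z\in G_i^m,\ (x_i,x_Z)\in\cK,\ \rho(x_i)\le b\}\,.
\]
We apply Proposition~\ref{prop:fit} with $J=[N]$, $I=I_Z$, and $\Lambda=1$. Condition (1) holds by definition. Condition (2) holds after we enlarge $B$, because $M$ is covered by $O(h^{-n})$ balls of radius $h$. Condition (3) is Lemma~\ref{lem:sample}(c). If $i\in I_Z$ is well fitted, then taking $u=x_i$ and $\xi=\xi_i$ in Definition~\ref{def:well} shows that $(i,Z)$ is not bad.

By Lemma~\ref{lem:sample}(a) and (b), at most $2\tau N^{m+1}$ pairs have $Z\in G_i^m$ and $i\notin I_Z$. For sufficiently large $N$, the number of bad pairs is therefore at most
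\[
\big(2\tau+Ch^{1/(2p)}\big)N^{m+1}\le\beta\kappa N^{m+1}\,.
\]
It follows that at most $\beta N$ rows belong to more than $\kappa N^m$ bad pairs. For every other row with $|G_i|\ge\gamma N$, Lemma~\ref{lem:decode} applies with $\Omega=[N]$, $G=G_i$, and $v_*=S(x_i)$. Equation~\eqref{eq:rate} completes the proof.
\end{proof}

\begin{remark}\label{rmk:missing}
Suppose that row $i$ is observed only on a known set $\Omega_i$ of at least $cN$ columns, where $c>0$ is fixed. We fill in the missing entries arbitrarily and decode $V_i$ on $\Omega_i^m$. The same proof, with $\tau=\beta\kappa c^m/3$, gives the conclusion for the rows in which a fraction $\gamma$ of the \emph{observed} entries are accurate.
\end{remark}

\section{Convergence}\label{sec:convergence}

When $\alpha<1/4$, any two rows are both accurate on more than half of the columns. This lets us identify the neighbors of each point and remove the exceptional set from Theorem~\ref{thm:stability}.

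\begin{theorem}[Uniform convergence]\label{thm:convergence}
Suppose that $\rho$ is bounded above and below by positive constants. Fix $\alpha\in[0,1/4)$ and $\eps\in(0,1)$. With high probability, every matrix $D$ with $\min_i|G_i|\ge(1-\alpha)N$ satisfies
\[
\max_i|\hat S_i-S(x_i)|\le\delta^{1-\eps}+N^{-1/\eps}\,.
\]
\end{theorem}

\begin{proof}
Let $\kappa:=\kappa(1-2\alpha,n)$ and $\tau:=\kappa/6$. We assume that the events of Lemmas~\ref{lem:sample} and~\ref{lem:neighbors} occur, with $b=\sup\rho$. Fix $i$. By Lemma~\ref{lem:neighbors},
\begin{equation}\label{eq:Ji}
|J_i|\ge cNh^n\qquad\text{and}\qquad d(x_i,x_j)\le\Lambda h\quad\text{for all }j\in J_i\,.
\end{equation}
Call $(j,Z)\in J_i\times[N]^m$ \emph{bad} if $Z\in(G_i\cap G_j)^m$ and $V_{ij}(Z)$ is either undefined or more than $\omega$ from $S(x_i)$. For each $Z$, we apply Proposition~\ref{prop:fit} with $J=J_i$ and
\[
I=\{j\in J_i\mid Z\in(G_i\cap G_j)^m,\ (x_j,x_Z)\in\cK\}\,.
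\]
Condition (3) is Lemma~\ref{lem:sample}(c). Condition (2) follows from \eqref{eq:Ji} after we enlarge $B$, because $B^M(x_i,\Lambda h)$ is covered by $O(1)$ balls of radius $h$. If $j\in I$ is $\Lambda$-well fitted, then we may take $u=x_i$ and $\xi=\xi_i$ in Definition~\ref{def:well}, so $(j,Z)$ is not bad. By Lemma~\ref{lem:sample}(a), the number of bad pairs is therefore at most
\[
\big(\tau+Ch^{1/(2p)}\big)|J_i|N^m\le\tfrac13\kappa|J_i|N^m
\]
for sufficiently large $N$. None of the constants depend on $i$ or $D$.

At least two thirds of the rows $j\in J_i$ thus belong to at most $\kappa N^m$ bad pairs. For each such $j$, we apply Lemma~\ref{lem:decode} with $G=G_i\cap G_j$, which has at least $(1-2\alpha)N$ elements. It shows that $\mathrm{Dec}_{1-2\alpha}(V_{ij})$ consists of one number, which is within $5\omega$ of $S(x_i)$. Hence the median is within $5\omega$ of $S(x_i)$, and \eqref{eq:rate} gives the result.
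\end{proof}

\section{Sharpness}\label{sec:sharp}

The lower bounds in this section apply to all estimators, regardless of running time. They use only symmetric matrices with zero diagonal.

\subsection{The list size}

\begin{proposition}
Let $\ell=\lfloor1/\gamma\rfloor\ge2$, and consider an estimator that returns at most $\ell-1$ numbers per row. There is a round sphere on which the following holds for infinitely many $N$. For a uniform sample and a matrix with at least $\gamma N$ exact entries in each row, the expected number of rows whose list has no element at distance less than $1/2$ from $S(x_i)$ is at least $N/\ell$.
\end{proposition}

\begin{proof}
Let $N$ be a multiple of $\ell$, and draw $u_1,\dots,u_N$ uniformly from the unit $n$-sphere, whose distance we denote by $d_0$. For $s\in[\ell]$, the sphere of radius $R_s:=\sqrt{n(n-1)/s}$ has scalar curvature $s$. Define
\[
D_{ia}:=R_s\,d_0(u_i,u_a)\,,\qquad\text{where }s\equiv i+a\pmod\ell\,.
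\]
For every $s$, each row has at least $N/\ell\ge\gamma N$ exact entries for the sample $(R_su_i)_i$. Each list misses at least one of the values $1,\dots,\ell$ by $1/2$ or more. Therefore, some $s$ is missed in at least $N/\ell$ rows in expectation, and one $s$ has this property for infinitely many $N$.
\end{proof}

\subsection{The threshold for uniform convergence}

\begin{proposition}\label{prop:quarter}
Let $\alpha>1/4$, and suppose that $\delta\to0$ and $N\delta^n\to\infty$. There are a smooth metric on the $n$-sphere, a smooth positive density, and random matrices $D$ with $\min_i|G_i|\ge(1-\alpha)N$ such that every estimator satisfies
\[
\liminf_{N\to\infty}\p\Big[\max_i|\hat S_i-S(x_i)|\ge\tfrac12n(n-1)\Big]\ge\tfrac12\,.
\]
\end{proposition}

\begin{proof}
Fix $0<\tau<\alpha-1/4$. On the unit sphere, let $t$ be the distance from the north pole, let $\mu$ be the uniform probability measure, and let $\Theta$ be the reflection in the equator. Choose $t_1\in(0,\pi/2)$ so that the \emph{belt} $\{t_1\le t\le\pi-t_1\}$ has measure at least $1-\tau$. Consider the caps $\{t<t_0\}$ and $\{t>\pi-t_0\}$, where $0<t_0<t_1$. A great circle through a point $x$ of the belt meets a cap only if it makes an angle of at most $\arcsin(\sin t_0/\sin t_1)$ with the meridian at $x$. We can therefore choose $t_0$ so that, for every $x$ in the belt, the minimizing arc from $x$ to a random point avoids both caps with probability at least $1-\tau$.

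Equip the sphere with the metric $dt^2+f(t)^2g_{S^{n-1}}$, where $f$ is smooth, $f(t)\ge\sin t$, $f(t)=t$ near $0$, and $f(t)=\sin t$ for $t\ge t_0$. Then $S=0$ near the north pole and $S=n(n-1)$ near the south pole. The measure $\mu$ has a smooth positive density, and the distances to the poles are still $t$ and $\pi-t$. The new metric dominates the round metric and equals it outside the caps. Therefore,
\begin{equation}\label{eq:reflect}
d(x,y)=d(\Theta x,\Theta y)\quad\text{if a round minimizing arc from $x$ to $y$ avoids both caps.}
\end{equation}

Draw the sample from $\mu$. Call $i$ \emph{flipped} if $x_i$ is within $\delta/2$ of a pole, or if $i$ is even and $x_i$ is in the belt. Set $x_i':=\Theta x_i$ for flipped $i$ and $x_i':=x_i$ otherwise. For each $i$, this defines a measure-preserving involution. Call $(i,j)$ \emph{concordant} if $|d(x_i,x_j)-d(x_i',x_j')|\le\delta$. This holds in each of the following cases:
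\begin{enumerate}
\item $i$ is not flipped, $j$ is odd, and $x_j$ is not within $\delta/2$ of a pole;
\item $i$ and $j$ are even, both points are in the belt, and \eqref{eq:reflect} applies to them;
\item $x_i$ is within $\delta/2$ of a pole $o$, $j$ is even, and $x_j$ is in the belt.
\end{enumerate}
In the last case, both distances are within $\delta/2$ of $d(o,x_j)=d(\Theta o,\Theta x_j)$. Thus, for large $N$ and given $x_i$, there is a parity such that each $j\ne i$ of that parity is concordant with $i$ with probability at least $1-2\tau$.

For each unordered pair, toss an independent fair coin to decide whether $D_{ij}=D_{ji}$ equals $d(x_i,x_j)$ or $d(x_i',x_j')$. An entry is inaccurate only if its pair is not concordant and the coin selects the second value. Given $x_i$, these events are independent over $j\ne i$, and their expected number is at most $(1/4+\tau/2)N+O(1)$. By Hoeffding's inequality and a union bound, $\min_i|G_i|\ge(1-\alpha)N$ with high probability.

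Exchanging the two samples and reversing all coins preserves both $D$ and the probability measure. Hence an estimator has the same probability of erring by at least $n(n-1)/2$ for the two samples. Because $N\delta^n\to\infty$, with high probability some $x_i$ is within $\delta/2$ of the north pole. Then $S(x_i')-S(x_i)=n(n-1)$, so the estimator errs for at least one sample. Its error probability is therefore at least $1/2-o(1)$. Finally, we replace $D$ by the exact distance matrix whenever $\min_i|G_i|<(1-\alpha)N$. This changes the probability by $o(1)$.
\end{proof}

\begin{remark}\label{rmk:distances}
Apply the same coin tossing on the round unit sphere, with $x_i'=(-1)^ix_i$. With high probability, each row has at most $(1/4+o(1))N$ wrong entries for either sample. The two samples cannot be distinguished, and $d(x_i',x_j')=\pi-d(x_i,x_j)$ whenever $i-j$ is odd. Thus, for $\alpha>1/4$, a positive fraction of the distances cannot be estimated consistently, even if $\delta=0$.
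\end{remark}

\subsection{The exponent of the tolerance}

\begin{proposition}
Suppose that $0<\delta\to0$. For every estimator, there are a round sphere and metrics $D$ on its uniform samples, with all entries accurate, such that $\p[|\hat S_1-S(x_1)|>\delta/40]\ge1/2$ for infinitely many $N$.
\end{proposition}

\begin{proof}
For $R\in[1,2]$, round $R$ up to a multiple $R'$ of $\delta/\pi$. Sample the sphere of radius $R$, and let $D$ be $R'/R$ times the true distance matrix. All entries are accurate, and the law of $D$ depends only on $R'$. Let $E_N$ be the set of $R$ for which $\p[|\hat S_1-n(n-1)/R^2|\le\delta/40]>1/2$. Two elements of $E_N$ with the same $R'$ have curvatures within $\delta/20$ of each other, so they differ by at most $\delta/10$. Hence $E_N$ has measure at most $(\pi/\delta+2)\delta/10\le1/2$ for large $N$. By Fatou's lemma, some $R\in[1,2]$ lies outside $E_N$ for infinitely many $N$.
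\end{proof}

\section{Conclusions}

We have shown that scalar curvature can be estimated from a distance matrix that is wrong in a constant fraction of its entries, with an error that is almost linear in the tolerance of the remaining entries. The critical fraction of corrupted entries per row is $1/4$ for convergence at every point and $1/2$ for convergence at almost all points. Beyond $1/2$, the curvature is determined up to a list of optimal length.

Some questions remain open. We have not settled the endpoint $\alpha=1/4$. Proposition~\ref{prop:quarter} assumes that $N\delta^n\to\infty$, and we do not know whether uniform convergence extends past $1/4$ when $\delta=0$. It would also be useful to find an algorithm with the same guarantees and a practical running time.

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{equation}{0}

We first prove Proposition~\ref{prop:fit}, and then the two lemmas about the random sample. The hyperparameters are those of Section~\ref{sec:hyper}.

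\begin{lemma}[Uniform charts]\label{lem:charts}
Let $\cK\subset\cR$ be compact. There are constants $r_0,C>0$ and a compact set $\cO_0\subset\cO$ with the following property. For each $(x,z)\in\cK$, there is a smooth map $F\colon Q(\phi_z(x),r_0)\to\bR^{m-n}$ whose derivatives of order at most $p$ are bounded by $C$, whose jets lie in $\cO_0$, and for which
\begin{gather*}
\Phi_z(u)=\big(\phi_z(u),F(\phi_z(u))\big)\,,\qquad S(u)=\sigma\big(\jet F(\phi_z(u))\big)\,,\\
d(u,u')\le C|\phi_z(u)-\phi_z(u')|
\end{gather*}
for all $u,u'\in B^M(x,r_0)$.
\end{lemma}

\begin{proof}
Fix a point of $\cK$. By the inverse function theorem, $(u,z)\mapsto(\phi_z(u),z)$ is a diffeomorphism from a neighborhood $U\subset\cR$ of this point onto an open set $\tilde U\subset\bR^n\times M^m$. Write its inverse as $(\xi,z)\mapsto(\psi_z(\xi),z)$. Choose a smaller compact neighborhood $U'$ and a radius $r>0$ such that
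\[
B^M(x,r)\times\{z\}\subset U\qquad\text{and}\qquad Q(\phi_z(x),r)\times\{z\}\subset\tilde U
\]
for all $(x,z)\in U'$. Let $F$ consist of the last $m-n$ components of $\Phi_z\circ\psi_z$. The union of the sets $Q(\phi_z(x),r)\times\{z\}$ is compact. On it, the derivatives of $\psi_z$ and $F$ are bounded, and $\jet F$ ranges over a compact subset of $\cO$ by Lemma~\ref{lem:formula}. The map $\phi_z$ sends $B^M(x,r)$ into the convex set $Q(\phi_z(x),r)$, and $\psi_z\circ\phi_z$ is the identity on this ball. This gives all of the claims for $(x,z)\in U'$. Finitely many such neighborhoods cover $\cK$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Write $z:=x_Z$ and $\phi:=\phi_z$. The letter $C$ denotes constants that depend only on $M,\cK,\Lambda,B,p$, and we take $h$ small in terms of these. For $k\in I$, let $F_k$ be the map that Lemma~\ref{lem:charts} attaches to $(x_k,z)$, and let $T_k$ be its Taylor polynomial of degree $p-1$ at $\phi(x_k)$. By condition (1),
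\[
|(\xi_j,\eta_j)-\Phi_z(x_j)|\le\delta\le h^p\qquad\text{for all }j\in I\,.
\]
Suppose that $j,k\in I$ satisfy
\begin{equation}\label{eq:close}
d(x_j,x_k)\le r_0\qquad\text{and}\qquad|\xi_j-\xi_k|\le6h\,.
\end{equation}
Then $\xi_j$ and $\phi(x_j)$ lie in $Q(\phi(x_k),7h)$, and
\begin{align}
|\eta_j-T_k(\xi_j)|&\le|\eta_j-F_k(\phi(x_j))|+|F_k(\phi(x_j))-F_k(\xi_j)|+|F_k(\xi_j)-T_k(\xi_j)|\notag\\
&\le Ch^p\le h^{p-1}\,.\label{eq:taylor}
\end{align}

\medskip
\noindent{\bf Step 1: Few rows of $I$ remain unassigned.}
Consider one of the balls from condition (2), and consider the rows of $I$ that are unassigned at the end and whose points lie in this ball. If $j$ and $k$ are two such rows, then $d(x_j,x_k)\le2h$ and $|\xi_j-\xi_k|\le2h+2\delta\le3h$. By \eqref{eq:taylor}, the patch $(k,T_k)$ captures all of these rows. Because the procedure has stopped, there are fewer than $q$ of them. In total, at most
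\[
\frac{B|J|}{Nh^n}\cdot q=Bh^{1/(2p)}|J|
\]
rows of $I$ are unassigned.

\medskip
\noindent{\bf Step 2: A patch that fits a row badly is far from its Taylor polynomial.}
Fix a selected patch with polynomial $P$. Cover $M$ by at most $C$ balls of radius $r_0/2$, and fix one of them. Let $I'$ be the set of rows of $I$ that are assigned to this patch, are not $\Lambda$-well fitted, and have their points in this ball. Suppose that $I'$ is nonempty, and choose $k\in I'$. Define
\[
Q:=Q\big(\phi(x_k),(\Lambda+7)h\big)\,,\qquad A:=\max_Q|P-T_k|\,.
\]
We claim that $A>h^{p-2}$. Otherwise, let $u\in B^M(x_k,\Lambda h)$ and $|\xi-\phi(u)|\le\delta$. Both $\xi$ and $\phi(u)$ lie in $Q$. By \eqref{eq:markov} and Taylor's theorem,
\begin{align*}
|\jet P(\xi)-\jet F_k(\phi(u))|&\le|\jet(P-T_k)(\xi)|+|\jet(T_k-F_k)(\xi)|+C\delta\\
&\le CAh^{-3}+Ch^{p-3}+C\delta\le Ch^{p-5}\,.
\end{align*}
The function $\sigma$ is Lipschitz on a compact neighborhood of $\cO_0$ in $\cO$. Therefore, $\jet P(\xi)\in\cO$ and $|\sigma(\jet P(\xi))-S(u)|\le Ch^{p-5}\le\omega$. This says that $k$ is $\Lambda$-well fitted, which contradicts $k\in I'$.

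\medskip
\noindent{\bf Step 3: Such a patch captures few accurate rows.}
Every $j\in I'$ satisfies \eqref{eq:close}. By \eqref{eq:taylor}, the definition of capture, and Step~2,
\[
|(P-T_k)(\xi_j)|\le2h^{p-1}\le2hA\,.
\]
By \eqref{eq:markov}, the map $P-T_k$ is $(CA/h)$-Lipschitz on $Q$. Because $|\xi_j-\phi(x_j)|\le h^2$, the cube $Q(\phi(x_j),h^2)$ is contained in
\[
E:=\{\xi\in Q\mid|(P-T_k)(\xi)|\le ChA\}\,.
\]
By \eqref{eq:remez}, we have $\vol E\le Ch^{n+1/p}$.

Choose a maximal subset of the points $\phi(x_j)$, $j\in I'$, with pairwise distances greater than $2h^2$. The cubes of radius $h^2$ about these points are disjoint subsets of $E$, so there are at most $Ch^{1/p-n}$ of them. By maximality and the last inequality of Lemma~\ref{lem:charts}, the points $x_j$, $j\in I'$, are covered by that many balls of radius $Ch^2$. Each of these balls is covered by at most $C$ balls of radius $h^2$. Condition (3) now gives
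\[
|I'|\le Ch^{1/p-n}\cdot Nh^{2n}=Cqh^{1/(2p)}\,.
\]
We sum this bound over the balls of radius $r_0/2$ and over the at most $|J|/q$ selected patches. At most $Ch^{1/(2p)}|J|$ assigned rows of $I$ fail to be $\Lambda$-well fitted. Together with Step~1, this proves the proposition.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\rho$ be any density, and let $\tau>0$. There are a compact set $\cK\subset\cR$ and constants $b,B$ such that, with high probability:
\begin{enumerate}
\item[(a)] for every $x\in M$, at most $\tau N^m$ tuples $Z\in[N]^m$ have $(x,x_Z)\notin\cK$;
\item[(b)] at most $\tau N$ indices $j$ have $\rho(x_j)>b$; and
\item[(c)] every ball of radius $h^2$ contains at most $BNh^{2n}$ points $x_j$ with $\rho(x_j)\le b$.
\end{enumerate}
If $\rho$ is bounded, then we may take $b=\sup\rho$.
\end{lemma}

\begin{proof}
(a) Fix $x$ and an orthonormal basis $e_1,\dots,e_n$ of $T_xM$. The two basis conditions in the definition of regularity say that a product of two determinants is nonzero. This product is a real-analytic function of $(\theta_1,\dots,\theta_m)$ on the connected manifold $(S^{n-1})^m$. It is nonzero when the vectors are $e_1,\dots,e_n$ followed by $(e_s+e_t)/\sqrt2$ for $s<t$. Its zero set therefore has measure zero. By Section~\ref{sec:background}, the pair $(x,z)$ is regular for $\mu^{\otimes m}$-almost every $z$.

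Choose a compact set $K_x\subset M^m$ with $\{x\}\times K_x\subset\cR$ and $\mu^{\otimes m}(K_x)>1-\tau/2$. Because $\cR$ is open, $x$ has a compact neighborhood $U_x$ with $U_x\times K_x\subset\cR$. Finitely many of the $U_x$ cover $M$; let $\cK$ be the union of the corresponding products. For each of these finitely many $x$, the fraction of tuples $Z$ with $x_Z\in K_x$ has mean $\mu^{\otimes m}(K_x)+O(1/N)$. Its variance is $O(1/N)$ because tuples with no common index are independent. Chebyshev's inequality gives (a).

(b) Choose $b$ with $\mu\{\rho>b\}<\tau/2$, and apply the law of large numbers.

(c) Take an $h^2$-net of $M$ with $O(h^{-2n})=O(N)$ points. Every ball of radius $h^2$ lies in a ball of radius $2h^2$ about a net point. The count in such a ball is binomial with mean at most $CbNh^{2n}$. Because $Nh^{2n}\ge N^{1/3}$, Chernoff's inequality and a union bound give (c) for any $B\ge2Cb$.
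\end{proof}

\begin{lemma}\label{lem:neighbors}
Suppose that $\inf\rho>0$ and $\alpha<1/4$. There are constants $c>0$ and $\Lambda\ge1$ such that, with high probability, equation~\eqref{eq:Ji} holds for all $i$ and for all $D$ with $\min_j|G_j|\ge(1-\alpha)N$.
\end{lemma}

\begin{proof}
If $d(x_i,x_j)\le h$, then $|D_{ia}-D_{ja}|\le h+2\delta\le2h$ for all $a\in G_i\cap G_j$. This set has more than $N/2$ elements, so $j\in J_i$. By Chernoff's inequality and a union bound over $i$, with high probability every ball $B^M(x_i,h)$ contains at least $cNh^n$ sample points. This proves the first half of \eqref{eq:Ji}.

Let $\beta:=1/2-2\alpha>0$. We claim that there is a constant $c_0\in(0,1)$ such that
\begin{equation}\label{eq:bisector}
\mu\{z\mid|d(y,z)-d(x,z)|\le c_0\,d(x,y)\}\le\beta/2\qquad\text{for all }x\ne y\,.
\end{equation}
If not, then there are points $u_k\ne v_k$ such that $\mu\{|f_k|\le1/k\}>\beta/2$, where
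\[
f_k(z):=\frac{d(v_k,z)-d(u_k,z)}{d(u_k,v_k)}\,.
\]
Pass to a subsequence along which $u_k\to u$ and $v_k\to v$. By dominated convergence, we obtain a contradiction if a further subsequence of $f_k$ converges almost everywhere to a function that is almost everywhere nonzero.

\medskip
\noindent{\bf Case 1:} ($u\ne v$). The limit is a positive multiple of $d(v,\cdot)-d(u,\cdot)$. This function is smooth on an open set of full measure. If it and its gradient both vanished at a point $z$ of this set, then
\[
u=\exp_z\big(-d(u,z)\nabla_zd(u,z)\big)=\exp_z\big(-d(v,z)\nabla_zd(v,z)\big)=v\,.
\]
Its zeros in this set therefore form a hypersurface, which has measure zero.

\medskip
\noindent{\bf Case 2:} ($u=v$). We may assume that the unit direction from $u_k$ to $v_k$ converges to a vector $w\in T_uM$. Then $f_k(z)\to\langle\nabla_ud(u,z),w\rangle$ whenever $(u,z)\in\mathcal U$. The limit is nonzero almost everywhere because the gradient has an absolutely continuous law on the unit sphere.

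\medskip
This proves \eqref{eq:bisector}. The sample points are almost surely distinct. We condition on $x_i$ and $x_j$, apply Hoeffding's inequality, and take a union bound over $i\ne j$. With high probability, for all $i\ne j$, at most $\beta N$ columns $a$ satisfy
\[
|d(x_i,x_a)-d(x_j,x_a)|\le c_0\,d(x_i,x_j)\,.
\]
Now let $j\in J_i\setminus\{i\}$. More than $N/2-2\alpha N=\beta N$ columns $a\in G_i\cap G_j$ satisfy $|D_{ia}-D_{ja}|\le2h$. For at least one of them,
\[
c_0\,d(x_i,x_j)<|d(x_i,x_a)-d(x_j,x_a)|\le2h+2\delta\le3h\,.
\]
The second half of \eqref{eq:Ji} follows with $\Lambda=3/c_0$.
\end{proof}

\end{document}
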